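\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spa}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{definition}\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The extremal unified skew-$t$ process and all of its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extremal skew-$t$ process of Beranger, Padoan and Sisson is generated by a Gaussian field conditioned on one linear inequality. We obtain its exponent function for any number $q$ of inequalities, and determine exactly which dependence structures the enlarged family can reach. On a compact connected region, its continuous limits with $\nu$ degrees of freedom are the max-stable processes whose finite-dimensional laws have a spectral vector that is uniform on a convex set. The limits as $\nu\to0$ and $\nu\to\infty$ are also identified. At $d$ sites, $q$ inequalities give a total variation error of order $q^{-2/(d-1)}$, and this is optimal up to a logarithm when the latent variables have a factor structure. Finally, when the Gaussian correlation vanishes at infinity the process remains dependent at infinite distance, although its limits include stationary processes with a finite range of dependence.
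\end{abstract}

\section{Introduction}

Max-stable processes arise as limits of rescaled pointwise maxima of independent copies of a random field, and they are usually specified through a spectral representation (de Haan, 1984; Schlather, 2002; Opitz, 2013). Let $\spa\subseteq\R^k$ and $\nu>0$, and write $y^+=\max(y,0)$. Take a Poisson process $\{R_i\}$ on $(0,\infty)$ with intensity $\nu r^{-\nu-1}$ and, independently, independent copies $Y_1,Y_2,\ldots$ of a field $Y$ for which $m(s)=\E\{Y^+(s)^\nu\}\in(0,\infty)$. Then
\begin{equation}\label{eq:U}
U(s)=\max_{i\ge1}R_iY_i^+(s)/m(s)^{1/\nu},\qquad s\in\spa,
\end{equation}
is max-stable with $\nu$-Fr\'echet margins, and $U^\nu$ has unit Fr\'echet margins. At sites $s_j$, $j\in I=\{1,\ldots,d\}$, its distribution function is $\exp\{-V(x)\}$, where $V$ is called the exponent function. A useful model needs a tractable $V$, and should cover a wide range of dependence structures.

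A centred Gaussian $Y$ gives the extremal-$t$ process (Opitz, 2013). Beranger, Padoan and Sisson (2017, Theorem 1) computed $V$ for a skew-normal $Y$ and so obtained the extremal skew-$t$ process, building on the multivariate results of Padoan (2011). The partial derivatives of this $V$ were found by Beranger, Stephenson and Sisson (2021), and tail densities of skew-elliptical laws with one latent variable by Joe and Li (2019). Zhong, Sisson and Beranger (2024) introduced the truncated extremal-$t$ and skewed Brown--Resnick models; for related skewed H\"usler--Reiss laws see Beranger et al.\ (2019) and Krupskii (2026). Each of these works supplies a particular family. To our knowledge it has not been determined which max-stable laws can be reached by skewing a Gaussian field, or how much skewing is needed to reach them.

Here we address both questions. We first extend the theorem of Beranger et al.\ (2017) from one latent variable to any number $q$, by adapting their calculation. The resulting family contains the extremal skew-$t$ and truncated extremal-$t$ models. Our main result identifies its closure: for each $\nu\in[0,\infty]$, it consists of the processes whose finite-dimensional laws are generated by log-concave vectors. The difficult direction is that nothing else appears in the limit, because convergence of max-stable laws does not imply tightness of their spectral vectors. We then bound the approximation error from above and below in terms of $q$. In particular, no fixed $q$ suffices. We also settle, for decaying Gaussian correlations, a question of Beranger et al.\ (2017) about dependence at large distances.

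Section \ref{sec:prelim} collects results on unified skew-normal fields and log-concave vectors. Section \ref{sec:main} gives the exponent function and the closure of the new family. Section \ref{sec:rate} treats the number of latent variables, and Section \ref{sec:far} large distances. A Discussion follows, and the proofs are in the Appendix.

\section{Preliminary results on unified skew-normal fields and log-concave vectors}\label{sec:prelim}

Inequalities and maxima of vectors are taken componentwise, and $d\ge2$. For a random vector $Y\in\R^d$ put
\[
m_j=\E(Y_j^+)^\nu,\qquad V_Y(x)=\E\max_{j\in I}(Y_j^+/x_j)^\nu,\qquad G_Y=\exp(-V_Y).
\]
Thus $G_Y$ is the max-stable law generated by $Y$ before its margins are standardised. The exponent function of \eqref{eq:U} is $V(x)=V_Y(x^\circ)$, where $x_j^\circ=x_jm_j^{1/\nu}$. We also use the measure
\[
\Lambda_Y(A)=\int_0^\infty\Pr(rY\in A)\,\nu r^{-\nu-1}\der r,\qquad A\subseteq\R^d\setminus\{0\},
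\]
which satisfies $V_Y(x)=\Lambda_Y\{y:y\not\le x\}$ and $\Lambda_{aY}=a^\nu\Lambda_Y$ for $a>0$.

\subsection{The unified skew-normal random field}

The following is the process version of the distribution of Arellano-Valle and Azzalini (2006); see also Benavoli, Azzimonti and Piga (2020).

\begin{defi}\label{def:sun}
Let $\{X(s)\}_{s\in\spa}$ be a centred Gaussian field with continuous paths. Let $X_0\in\R^q$ be jointly Gaussian with $X$, with mean $\tau$, covariance matrix $\Sigma_0$, non-constant components and $p=\Pr(X_0>0)>0$. Then $Y=(X\mid X_0>0)$ is a \emph{unified skew-normal field with $q$ latent variables}.
\end{defi}

The field $X$ need not be stationary, and covariance matrices may be singular. The skew-normal field of Beranger et al.\ (2017) is the case $q=1$ and $X_0=\int\alpha(s)X(s)\der s+\tau-X'$, with $X'$ an independent standard normal variable. Conditioning a centred Gaussian vector on a polyhedron with $q$ facets gives another example.

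For $N\sim\mathcal N_n(0,\Sigma)$ and an independent chi variable $\chi_\nu$ with $\nu$ degrees of freedom, we denote the non-central $t$ distribution function by
\[
\Psi_n(z;\Sigma,\kappa,\nu)=\Pr(N+\kappa\le z\,\chi_\nu/\sqrt\nu),\qquad z,\kappa\in\R^n.
\]

\subsection{Log-concave vectors and convex bodies}

A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support, constants being included. This property is preserved by affine maps, convolution, conditioning on convex sets and weak limits (Borell, 1975; Saumard and Wellner, 2014). Hence, as is well known, unified skew-normal vectors are log-concave. The next result is the construction of Ball (1988), expressed in terms of $\Lambda_Y$.

\begin{prop}\label{pro:ball}
Let $\nu>0$, and let $Y$ be log-concave with a support that spans a linear space $L$ of dimension $d'\ge1$.
\begin{enumerate}
\item $\Lambda_Y$ has density $g^{-(\nu+d')}$ on $L$, where $g:L\to[0,\infty]$ is convex and positively homogeneous.
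\item Any measure with a density of this form, and with finite positive mass on $\{|y|>1\}$, equals $\Lambda_{Y'}$ for a vector $Y'$ that is uniform on a convex body in $L$.
\end{enumerate}
Proof in Appendix \ref{ap:ball}.
\end{prop}

This body differs from the dependency set of Molchanov (2008), which exists for every max-stable law. Approximating it by polyhedra gives the following bound, which is uniform in $Y$.

\begin{prop}\label{pro:poly}
Let $\nu>0$. There are constants $q_0$ and $C$, depending only on $d$ and $\nu$, with the following property. For every log-concave $Y$ with $m_1=\cdots=m_d=1$ and every $q\ge q_0$, there is a centred Gaussian vector conditioned on at most $q$ half-spaces, $Y'$, such that
\[
\|G_Y-G_{Y'}\|_{\TV}\le Cq^{-2/(d-1)},\qquad V_Y\le V_{Y'}\le\{1+Cq^{-2/(d-1)}\}V_Y .
\]
Proof in Appendix \ref{ap:poly}.
\end{prop}

In particular, the marginal scales of $G_{Y'}$ are $1+O(q^{-2/(d-1)})$. Standardising them leaves a relative error of the same order in the exponent function.

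\section{Spectral representation and limits of the extremal unified skew-$t$ process}\label{sec:main}

Let $Y$ be as in Definition \ref{def:sun}, with $m(s)>0$ for all $s$. We call \eqref{eq:U} an \emph{extremal unified skew-$t$ process} with $\nu$ degrees of freedom. Rescaling $X(s)$ does not affect $U$, so in Theorem \ref{teo:V} we take $X$ to have unit variance.

At sites $s_1,\ldots,s_d$, let $\Omega=(\omega_{i,j})$ be the correlation matrix of $X$. We assume $\omega_{i,j}<1$ for $i\ne j$, since otherwise $U(s_i)=U(s_j)$. Let $\Delta$ be the $d\times q$ matrix with rows $\delta_j^\top=\Cov\{X(s_j),X_0\}$, and put
\[
\Omega^*=\begin{pmatrix}\Omega&-\Delta\\-\Delta^\top&\Sigma_0\end{pmatrix},\qquad
x^*=\begin{pmatrix}x^\circ\\0\end{pmatrix},\qquad
\kappa=\begin{pmatrix}0\\-\tau\end{pmatrix}.
\]
For non-empty $J\subseteq I$ with $\Omega_{JJ}$ invertible, let $\bar J=\{1,\ldots,d+q\}\setminus J$ and
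\[
Q_J=x_J^{\circ\top}\Omega_{JJ}^{-1}x_J^\circ,\qquad
u_J=\frac{x^*_{\bar J}-\Omega^*_{\bar JJ}\Omega_{JJ}^{-1}x^\circ_J}{Q_J^{1/2}},\qquad
\Sigma_J=\Omega^*_{\bar J\bar J}-\Omega^*_{\bar JJ}\Omega_{JJ}^{-1}\Omega^*_{J\bar J},
\]
\[
T_J(x)=\Psi_{d+q-|J|}\big(\sqrt{\nu+|J|}\,u_J;\ \Sigma_J,\ \kappa_{\bar J},\ \nu+|J|\big).
\]
For example, $u_{\{j\}}$ consists of the numbers $x_i^\circ/x_j^\circ-\omega_{i,j}$, $i\ne j$, followed by $\delta_j$.

\begin{theo}[Extremal unified skew-$t$ process]\label{teo:V}
Let $c_\nu=2^{\nu/2-1}\Gamma\{(\nu+1)/2\}/\sqrt\pi$ and
$t_j=\Psi_q(\sqrt{\nu+1}\,\delta_j;\Sigma_0-\delta_j\delta_j^\top,-\tau,\nu+1)$.
Then $m_j=c_\nu t_j/p$, and $U$ has exponent function
\begin{equation}\label{eq:V}
V(x)=\sum_{j=1}^dx_j^{-\nu}\,T_{\{j\}}(x)/t_j .
\end{equation}
If $\Omega^*$ is non-singular, then for every non-empty $J\subseteq I$
\begin{equation}\label{eq:dV}
-\frac{\partial^{|J|}V}{\prod_{j\in J}\partial x_j}(x)=
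\frac{\nu\,2^{\nu/2-1}\,\Gamma\{(\nu+|J|)/2\}\prod_{j\in J}m_j^{1/\nu}}
{p\,\pi^{|J|/2}\det(\Omega_{JJ})^{1/2}\,Q_J^{(\nu+|J|)/2}}\;T_J(x).
\end{equation}
Proof in Appendix \ref{ap:V}.
\end{theo}

When $q=1$, the ratio $T_{\{j\}}/t_j$ is a non-central extended skew-$t$ distribution function, and \eqref{eq:V} gives the extremal skew-$t$ process. When $X_0=(X(s_1),\ldots,X(s_d))^\top$, it gives the truncated extremal-$t$ model.

To compare different degrees of freedom we pass to unit Fr\'echet margins. Define
\[
\varphi_0(y)=\ind(y>0),\qquad\varphi_\nu(y)=(y^+)^\nu\quad(0<\nu<\infty),\qquad\varphi_\infty(y)=e^y .
\]

\begin{defi}
For $\nu\in[0,\infty]$, let $\cC_\nu$ be the class of max-stable laws with exponent function
\begin{equation}\label{eq:C}
V(x)=\E\max_{j\in I}\frac{\varphi_\nu(Y_j)}{x_j\,\E\varphi_\nu(Y_j)},
\end{equation}
where $Y$ is log-concave and $0<\E\varphi_\nu(Y_j)<\infty$ for all $j$.
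\end{defi}

Each $\cC_\nu$ is closed under taking subvectors. For $0<\nu<\infty$, Proposition \ref{pro:ball} shows that $Y$ can always be taken uniform on a compact convex set.

Let $\theta_{i,j}\in[1,2]$ be the extremal coefficient of components $i$ and $j$, that is, their exponent function at $(1,1)$. We call a max-stable vector \emph{connected} if the graph on $I$ with edges $\{i,j\}$ such that $\theta_{i,j}<2$ is connected. This means that the vector does not split into two independent subvectors.

\begin{theo}[Limits]\label{teo:lim}
Let $\nu\in[0,\infty]$.
\begin{enumerate}
\item For a connected max-stable vector $Z$ with unit Fr\'echet margins, the following are equivalent:
\begin{enumerate}
\item $Z$ is a weak limit of $U_n^{\nu_n}$, where $U_n$ is extremal unified skew-$t$ with $\nu_n$ degrees of freedom and $\nu_n\to\nu$;
\item the law of $Z$ is a weak limit of laws in $\cC_{\nu_n}$, where $0<\nu_n<\infty$ and $\nu_n\to\nu$;
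\item the law of $Z$ belongs to $\cC_\nu$.
\end{enumerate}
\item Let $\spa$ be compact and connected, and let $Z$ be a max-stable process on $\spa$ with continuous paths and unit Fr\'echet margins. Then (a) holds, with weak convergence in $C(\spa)$, if and only if all finite-dimensional laws of $Z$ belong to $\cC_\nu$.
\end{enumerate}
In both parts one can take $\nu_n=\nu$ when $0<\nu<\infty$.

Proof in Appendix \ref{ap:lim}.
\end{theo}

Every sequence $\nu_n$ has a limit point in $[0,\infty]$, so the theorem accounts for all connected limits. It also shows that no other choice of log-concave field in \eqref{eq:U} can produce a law that \eqref{eq:V} cannot approximate. For models with a density, membership can be checked directly.

\begin{cor}\label{cor:dens}
Let $G$ be max-stable with $\nu$-Fr\'echet margins, and suppose that its exponent measure is concentrated on $(0,\infty)^d$ with density $\lambda$. Then $G$ is a weak limit of extremal unified skew-$t$ laws with $\nu$ degrees of freedom if and only if $\lambda^{-1/(\nu+d)}$ agrees almost everywhere with a convex, positively homogeneous function with values in $[0,\infty]$.
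\end{cor}

Indeed, such a $G$ is connected, and the exponent measure of $G_Y$ agrees with $\Lambda_Y$ on $(0,\infty)^d$. The two directions therefore follow from Theorem \ref{teo:lim} and the two parts of Proposition \ref{pro:ball}.

Consider, for example, the bivariate H\"usler--Reiss law in which the log-ratio of the two spectral components has variance $\gamma>0$. With $\nu$-Fr\'echet margins, $\lambda(y)=\nu y_1^{-\nu-2}f(y_2/y_1)$, where $f$ is a log-normal density with log-variance $\gamma/\nu^2$. The criterion asks that $f(t)^{-1/(\nu+2)}=\exp\{P(\log t)\}$ be convex, where $P$ is a quadratic with $P''=\nu^2/\{\gamma(\nu+2)\}$. This amounts to $P'^2-P'+P''\ge0$ everywhere. Hence the law is a limit with \emph{fixed} degrees of freedom $\nu$ exactly when
\[
\gamma\le4\nu^2/(\nu+2).
\]
All finite-dimensional Brown--Resnick and skewed Brown--Resnick laws belong to $\cC_\infty$. On the other hand, for a law in any $\cC_\nu$, the part of the angular measure on the open simplex has connected support, because that support is the closure of a continuous image of a convex set. A law whose angular measure has two separated interior pieces is therefore never a limit.

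Connectedness cannot be dropped from part 1. Fix $0<\nu<\infty$, let $Y_1,Y_2$ be independent and uniform on $(0,1)$, and let $Y_3=\varepsilon-Y_1-Y_2$. As $\varepsilon\to0$, the third max-stable component becomes independent of the first two. In a log-concave representation of the limit, $(Y_1,Y_2)$ would charge both the positive and the non-positive quadrant, and nothing else. Convexity would confine it to a line through the origin, which would make the first two components equal. They are not, so the limit is not in $\cC_\nu$.

\section{The number of latent variables}\label{sec:rate}

Fix $0<\nu<\infty$. Let $\cS_q$ be the class of $d$-dimensional unified skew-normal vectors with at most $q$ latent variables. Let $\cS_{q,r}$ be the subclass with $r$ \emph{factors}, in which $\Cov(X_0\mid X)$ is the sum of a diagonal covariance matrix and a covariance matrix of rank at most $r$. The class $\cS_{q,0}$ already contains the skew-normal law, Gaussian laws multiplied by $q$ skewing terms $\Phi(\alpha_l^\top y+\tau_l)$, and Gaussian laws truncated to polyhedra. For a class $\cF$ of random vectors, define
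\[
\cE(\cF)=\sup_Y\ \inf_{Y'\in\cF}\|G_Y-G_{Y'}\|_{\TV},
\]
where the supremum is over log-concave $Y$ with $m_1=\cdots=m_d=1$. The marginal scales of the approximation are left free.

\begin{theo}[Rates]\label{teo:rate}
For each $r\ge0$ there are $c,C>0$, depending only on $d$, $\nu$ and $r$, such that for all $q\ge2$
\begin{align*}
c\,(q\log q)^{-2/(d-1)}&\le\cE(\cS_{q,r})\le Cq^{-2/(d-1)},\\
c\,(q^2\log q)^{-2/(d-1)}&\le\cE(\cS_q)\le Cq^{-2/(d-1)}.
\end{align*}
Moreover, for every $q$, one of the laws $G_Y$ is not a weak limit of laws $G_{Y'}$ with $Y'\in\cS_q$.

Proof in Appendix \ref{ap:rate}.
\end{theo}

Thus, for each $\nu$ and already for $d=2$, the closure of the family \eqref{eq:V} is strictly larger than that of the extremal skew-$t$ and truncated extremal-$t$ models together.

\section{Dependence at large distances}\label{sec:far}

Let $\theta_s(h)$ be the extremal coefficient of $U(s)$ and $U(s+h)$. Beranger et al.\ (2017, Section 3) left the mixing properties of their process open, and reported numerical evidence that $\theta_s(h)\to2$ for some $s$ under a power-exponential correlation. Their curves use $(\alpha(s),\alpha(s+h))$ as the slant vector of each pair. For a field defined by a single conditioning event, as in their construction and in Definition \ref{def:sun}, the limit $2$ does not occur. It does occur in the closure.

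\begin{prop}\label{pro:far}
Let $0<\nu<\infty$.
\begin{enumerate}
\item Let $U$ be an extremal unified skew-$t$ process on $\R^k$, where $X$ is stationary with a correlation function that tends to zero at infinity. Then, for every $s$,
\[
\lim_{|h|\to\infty}\theta_s(h)=\E\max\{Y^+(s)^\nu/m(s),\ (N^+)^\nu/c_\nu\}<2,
\]
where $N$ is standard normal and independent of $Y(s)$.
\item Let $(R_i,a_i,u_i)$ be a Poisson process on $(0,\infty)\times(0,1)\times\R^k$ with intensity $\nu r^{-\nu-1}\der r\,\der a\,\der u$, and let
\[
U^*(s)=c\,\max_iR_i\,(a_i-|s-u_i|^2)^+,
\]
where $c$ is chosen to give $\nu$-Fr\'echet margins. This process is stationary, and its restrictions to sets more than distance $2$ apart are independent. On every closed ball, it is a weak limit of extremal unified skew-$t$ processes with $\nu$ degrees of freedom.
\end{enumerate}
Proof in Appendix \ref{ap:far}.
\end{prop}

\section{Discussion}

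Adding latent variables to the extremal skew-$t$ process preserves the closed form of its exponent function and of its derivatives, with $t$ probabilities of dimension at most $d+q-1$. In return, the family becomes dense in a nonparametric class described by convex sets. Convexity is also the exact limit of the construction. Dependence that consists of several separated regimes lies outside the closure and calls for other devices, such as max-mixtures.

Two questions remain. We have not classified the limits that split into independent blocks, which can arise only on disconnected index sets. Also, for an unrestricted latent covariance matrix, Theorem \ref{teo:rate} places the exponent of $q$ between $2/(d-1)$ and $4/(d-1)$ without determining it.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arellano-Valle, R. B. and A. Azzalini (2006). On the unification of families of skew-normal distributions. \emph{Scand. J. Statist.} 33, 561--574.
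\item Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.} 88, 69--84.
\item Benavoli, A., D. Azzimonti and D. Piga (2020). Skew Gaussian processes for classification. \emph{Mach. Learn.} 109, 1877--1902.
\item Beranger, B., S. A. Padoan and S. A. Sisson (2017). Models for extremal dependence derived from skew-symmetric families. \emph{Scand. J. Statist.} 44, 21--45. arXiv:1507.00108.
\item Beranger, B., S. A. Padoan, Y. Xu and S. A. Sisson (2019). Extremal properties of the multivariate extended skew-normal distribution, Part B. \emph{Statist. Probab. Lett.} 147, 105--114.
\item Beranger, B., A. G. Stephenson and S. A. Sisson (2021). High-dimensional inference using the extremal skew-$t$ process. \emph{Extremes} 24, 653--685.
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.
\item Borell, C. (1975). Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6, 111--136.
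\item Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 393--398.
\item Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} 12, 1194--1204.
\item Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 227--236.
\item Gin\'e, E., M. G. Hahn and P. Vatan (1990). Max-infinitely divisible and max-stable sample continuous processes. \emph{Probab. Theory Related Fields} 87, 139--165.
\item Joe, H. and H. Li (2019). Tail densities of skew-elliptical distributions. \emph{J. Multivariate Anal.} 171, 421--435.
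\item Krupskii, P. (2026). A class of skew-multivariate distributions for spatial data. arXiv:2601.19049.
\item Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45, 377--384.
\item Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\item Molchanov, I. (2008). Convex geometry of max-stable distributions. \emph{Extremes} 11, 235--259.
\item Opitz, T. (2013). Extremal $t$ processes: elliptical domain of attraction and a spectral representation. \emph{J. Multivariate Anal.} 122, 409--413.
\item Padoan, S. A. (2011). Multivariate extreme models based on underlying skew-$t$ and skew-normal distributions. \emph{J. Multivariate Anal.} 102, 977--991.
\item Saumard, A. and J. A. Wellner (2014). Log-concavity and strong log-concavity: a review. \emph{Stat. Surv.} 8, 45--114.
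\item Schlather, M. (2002). Models for stationary max-stable random fields. \emph{Extremes} 5, 33--44.
\item Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 189--211.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhong, P., S. A. Sisson and B. Beranger (2024). Fast and flexible inference for spatial extremes. arXiv:2407.13958.
\end{list}}

\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line, and $|K|$ denotes the volume of a set $K$. We use two standard facts, each with a universal constant $C$. First, a real log-concave variable $T$ with $\|T\|=(\E T^2)^{1/2}>0$ satisfies
\begin{equation}\label{eq:lc}
\Pr(|T|\le t\|T\|)\le Ct,\qquad\Pr(|T|>t\|T\|)\le Ce^{-t/C},\qquad t>0
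\end{equation}
(Carbery and Wright, 2001; Borell, 1974). Consequently, a sequence of real log-concave laws is tight as soon as it gives some fixed bounded interval a mass bounded away from zero. Second, a log-concave density $f$ on $\R^n$ with mean zero and identity covariance satisfies
\begin{equation}\label{eq:LV}
|\log f(z)|\le Cn^2\qquad\text{for }|z|\le1/10
\end{equation}
(Lov\'asz and Vempala, 2007, Theorem 5.14).

\subsection{Proof of Proposition \ref{pro:ball}}\label{ap:ball}

Put $a=\nu+d'$, and let $f$ be the density of $Y$ on its affine hull. Every negative power of $f$ is convex. Recall that if $F$ is convex, then so is $(y,u)\mapsto uF(y/u)$ on $u>0$.

Suppose first that the affine hull is a hyperplane $\{\ell=1\}$ of $L$, with $\ell$ linear. Then $\Lambda_Y$ has density proportional to $\ell(y)^{-a}f\{y/\ell(y)\}$ on $\{\ell>0\}$. So $g$ is proportional to $\ell(y)f\{y/\ell(y)\}^{-1/a}$ there, and is convex.

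Otherwise the affine hull is $L$, and $\Lambda_Y$ has density $\nu\int_0^\infty F(y,u)\der u$ with $F(y,u)=u^{-a-1}f(y/u)$. The function $F^{-1/(a+1)}=uf(y/u)^{-1/(a+1)}$ is jointly convex. By the Borell--Brascamp--Lieb theorem (Borell, 1975; Brascamp and Lieb, 1976), this implies that $\{\int F(y,u)\der u\}^{-1/a}$ is convex in $y$. In both cases $g$ is positively homogeneous, and we set $g(0)=0$. This proves part 1.

For part 2, let $\Lambda$ be the given measure and $K=\{g\le1\}$, a convex set. If Lebesgue measure on $K$ is used as the law of $Y$ in the definition of $\Lambda_Y$, the resulting density is
\[
\nu\int_{g(y)}^\infty u^{-a-1}\der u=(\nu/a)\,g(y)^{-a}.
\]
Hence $\int_K|y|^\nu\der y=(\nu/a)\Lambda(|y|>1)\in(0,\infty)$. So $K$ has positive finite volume, and is therefore bounded. The uniform law on $K$ yields a multiple of $\Lambda$, and a suitable dilate of $K$ yields $\Lambda$ itself. \qed

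\subsection{Proof of Proposition \ref{pro:poly}}\label{ap:poly}

By Proposition \ref{pro:ball}, we may take $Y$ uniform on a convex body $K\subset L$, and we work inside $L$. Let $H_j=\{y_j\ge0\}$ and $K_j=K\cap H_j$. Each $K_j$ is a convex body, since $m_j>0$. These caps may be very small compared with $K$, so we approximate them one at a time.

Let $0<\varepsilon\le1$. The theorem of Dudley (1974), applied after putting $K_j$ in John position, gives a point $z^{(j)}\in K_j$ and a polytope $P_j$ with at most $A\varepsilon^{-(d-1)/2}$ facets, where $A$ depends only on $d$, such that
\[
K_j\subseteq P_j\subseteq z^{(j)}+(1+\varepsilon)(K_j-z^{(j)}).
\]
Let $H'$ be one of the closed half-spaces defining $P_j$. The convex set $H_j\setminus H'$ is disjoint from $K$. If it is empty, discard $H'$. Otherwise, separation gives an open half-space $H''$ that contains the interior of $K$ and satisfies $H''\cap H_j\subseteq H'$.

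Let $P$ be the intersection of all these $H''$, over all $j$. There are at most $dA\varepsilon^{-(d-1)/2}$ of them. The set $P$ contains the interior of $K$, and $P\cap H_j\subseteq P_j$. Since $z^{(j)}_j\ge0$, a change of variables gives
\[
\int_P(y_j^+)^\nu\der y\le(1+\varepsilon)^{d+\nu}\int_K(y_j^+)^\nu\der y .
\]
Let $b$ be an upper bound for $|y|$ on $\bigcup_jP_j$. Choose $\sigma$ so that $\exp\{b^2/(2\sigma^2)\}=1+\varepsilon$, and put
\[
\mu(\der y)=|K|^{-1}\exp\{(b^2-|y|^2)/(2\sigma^2)\}\,\ind_P(y)\,\der y .
\]
Let $Y'$ be $\mu(L)^{1/\nu}$ times a vector with law $\mu/\mu(L)$. Then $Y'$ has the required form, and $V_{Y'}(x)=\int\max_j(y_j^+/x_j)^\nu\mu(\der y)$.

On $\bigcup_jH_j$, the measure $\mu$ dominates the law of $Y$. Therefore $V''=V_{Y'}-V_Y$ is an exponent function. Its $j$th margin is $\varepsilon_jx_j^{-\nu}$, where $0\le\varepsilon_j\le\varepsilon'=(1+\varepsilon)^{d+\nu+1}-1$. It follows that
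\[
0\le V''(x)\le\varepsilon'\sum_jx_j^{-\nu}\le d\varepsilon'V_Y(x).
\]
If $U\sim G_Y$ and $U''\sim\exp(-V'')$ are independent, then $\max(U,U'')\sim G_{Y'}$ and $\Pr(U''_j>U_j)=\varepsilon_j/(1+\varepsilon_j)$. So the total variation distance is also at most $d\varepsilon'$. To finish, take $q_0=dA$ and $\varepsilon=(q_0/q)^{2/(d-1)}$. \qed

\subsection{Proof of Theorem \ref{teo:V}}\label{ap:V}

Write $X_j=X(s_j)$ and $X_I=(X_j)_{j\in I}$. The vector $X^*=(X_I,\tau-X_0)$ is centred Gaussian with covariance $\Omega^*$, and
\[
\{X_I\le tx^\circ,\ X_0\ge0\}=\{X^*+\kappa\le tx^*\}.
\]
The events $\{X_0\ge0\}$ and $\{X_0>0\}$ differ by a null set. Given $X_J=tx_J^\circ$, the displayed event has probability $\Pr(N+\kappa_{\bar J}\le tQ_J^{1/2}u_J)$, where $N\sim\mathcal N(0,\Sigma_J)$.

Let $f_J$ be the density of $X_J$. Under the probability density on $t>0$ proportional to $t^{\nu+|J|-1}f_J(tx^\circ_J)$, the variable $tQ_J^{1/2}$ has the law of $\chi_{\nu+|J|}$. Hence
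\begin{multline}\label{eq:int}
\int_0^\infty t^{\nu+|J|-1}f_J(tx_J^\circ)\Pr(X^*+\kappa\le tx^*\mid X_J=tx_J^\circ)\,\der t\\
=\frac{2^{\nu/2-1}\Gamma\{(\nu+|J|)/2\}}{\pi^{|J|/2}\det(\Omega_{JJ})^{1/2}Q_J^{(\nu+|J|)/2}}\,T_J(x).
\end{multline}
Since $\omega_{i,j}<1$, the ratios $X_j/x_j^\circ$ are almost surely distinct. Split $V_Y(x^\circ)$ according to which ratio is largest, and condition on its value $t$. By \eqref{eq:int} with $J=\{j\}$,
\[
V(x)=\frac{c_\nu}p\sum_{j=1}^d(x_j^\circ)^{-\nu}\,T_{\{j\}}(x).
\]
The same computation at the single site $s_j$ gives $m_j=c_\nu t_j/p$, and \eqref{eq:V} follows.

Finally, $V(x)=\nu\int_0^\infty t^{\nu-1}\{1-\Pr(Y\le tx^\circ)\}\der t$. When $\Omega^*$ is non-singular, the Gaussian decay of $f_J$ justifies differentiation under the integral sign. The left side of \eqref{eq:dV} is then \eqref{eq:int} multiplied by $\nu p^{-1}\prod_{j\in J}m_j^{1/\nu}$. \qed

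\subsection{Proof of Theorem \ref{teo:lim}}\label{ap:lim}

\paragraph{Part 1: (c) implies (a), and (a) implies (b).}
The second implication holds because unified skew-normal vectors are log-concave. For $0<\nu<\infty$, the first follows from Proposition \ref{pro:poly}, with $\nu_n=\nu$. For the endpoints, note that $\varphi_{1/n}(y)\to\varphi_0(y)$ with bound $1+|y|$, and that $\varphi_n(1+y/n)\to e^y$ with bound $e^y$. By dominated convergence, laws in $\cC_0$ and $\cC_\infty$ are limits of laws in $\cC_{1/n}$ and $\cC_n$ respectively. A diagonal argument gives (a). Connectedness has not been used.

\paragraph{Part 1: (b) implies (c).}
Let $V_n\to V$ be the exponent functions. By adding sufficiently small Gaussian noise and applying Proposition \ref{pro:ball}, we may assume that $V_n$ is given by \eqref{eq:C}, with index $\nu_n$ and with $Y$ uniform on a convex body $K\subset\R^d$. We suppress the dependence of $K$ on $n$. Its coordinates can be rescaled separately without changing $V_n$.

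Put $a_j=\int_K(y_j^+)^{\nu_n}\der y$. There is $\eta>0$ such that, for large $n$ and every edge $\{i,j\}$ of the graph of $Z$,
\begin{equation}\label{eq:edge}
\int_K\min\{(y_i^+)^{\nu_n}/a_i,\ (y_j^+)^{\nu_n}/a_j\}\,\der y=2-\theta_{i,j}^{(n)}\ge\eta .
\end{equation}

\emph{Case $\nu<\infty$.} Scale $K$ so that $\max_Ky_j=1$ for each $j$, and let $K_j=K\cap\{y_j\ge0\}$. Shrinking $K_j$ by the factor $1/2$ towards a point with $y_j=1$ shows that $a_j\ge2^{-d-\nu_n}|K_j|$. The integral in \eqref{eq:edge} is at most $|K_i\cap K_j|/a_i$. So on every edge
\begin{equation}\label{eq:overlap}
|K_i\cap K_j|\ge\eta'|K_i|,
\end{equation}
where $\eta'>0$ does not depend on $n$.

Fix $l\in I$, and let $M_i=\max_{K_i}|y_l|$. Shrinking $K_i$ by the factor $1/4$ towards a maximiser shows that $|y_l|\ge M_i/2$ on at least a fraction $4^{-d}$ of $K_i$. Thus $\|y_l\|\ge2^{-d-1}M_i$ under the uniform law on $K_i$. By \eqref{eq:overlap}, this law gives probability at least $\eta'$ to $\{|y_l|\le M_j\}$. Now \eqref{eq:lc} yields $M_i\le CM_j/\eta'$ on every edge. Since $M_l=1$ and the graph is connected, all the caps $K_i$ lie in a cube $[-M,M]^d$, where $M\ge1$ does not depend on $n$.

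Points outside the caps contribute nothing to \eqref{eq:C}. So $V_n$ is also generated by a vector $Y^{(n)}$ that is uniform on $K\cap[-M,M]^d$. Along a subsequence, $Y^{(n)}$ converges weakly to a log-concave $Y$. Shrinking $K\cap[-M,M]^d$ by the factor $1/(4M)$ towards a point with $y_j=1$ gives $\Pr(Y_j^{(n)}\ge1/2)\ge(4M)^{-d}$. The same bound then holds for $Y_j$. A real log-concave variable is constant or has a density, so $\Pr(Y_j=0)=0$.

The functions $\varphi_{\nu_n}$ are uniformly bounded on $[-M,M]$, and they converge to $\varphi_\nu$ locally uniformly away from $0$. We may therefore pass to the limit in \eqref{eq:C}, and the law of $Z$ belongs to $\cC_\nu$.

\emph{Case $\nu=\infty$.} Assume $\nu_n\ge2$. Scale $K$ so that $\max_Ky_1=1$ and $a_1=\cdots=a_d$. Let $P_j$ be the log-concave law with density $(y_j^+)^{\nu_n}\ind_K(y)/a_j$, and put $\xi_l=\nu_n(y_l-1)$. We show that every $\xi_l$ is tight under every $P_j$ as $n\to\infty$.

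Let $v(u)=|K\cap\{y_1\ge1-u\}|$. By convexity, $v(u)/u^d$ is non-increasing. Hence $v(u)\le\{1+(\nu_nu)^d\}v(1/\nu_n)$, and
\[
a_1=\int_0^1\nu_n(1-u)^{\nu_n-1}v(u)\,\der u\le(1+d!)\,v(1/\nu_n).
\]
Since $(1-1/\nu_n)^{\nu_n}\ge1/4$, we get $P_1(|\xi_1|\le1)\ge1/\{4(1+d!)\}$. By \eqref{eq:lc}, $\xi_1$ is tight under $P_1$.

Let $\{i,j\}$ be an edge. Tightness passes along it in two ways.
\begin{enumerate}
\item[(i)] By \eqref{eq:edge}, $P_j(A)\ge P_i(A)-1+\eta$ for every event $A$. So by \eqref{eq:lc}, any $\xi_l$ that is tight under $P_i$ is tight under $P_j$.
\item[(ii)] Under $P_i$, the ratio $D=(y_j^+/y_i)^{\nu_n}$ satisfies $\E D\le1$ and $\E\min(1,D)\ge\eta$. Hence $P_i(\eta/4\le D\le4/\eta)\ge\eta/2$. On this event $y_j=y_iD^{1/\nu_n}$, so a bound on $|\xi_i|$ gives a bound on $|\xi_j|$ that does not depend on $n$. By \eqref{eq:lc}, if $\xi_i$ is tight under $P_i$, then so is $\xi_j$.
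\end{enumerate}
Starting from vertex $1$, (ii) and (i) show that $\xi_l$ is tight under $P_l$ for each $l$. Then (i) gives tightness under every $P_j$.

Along a subsequence, the law of $\xi$ under $P_j$ converges to a log-concave probability law $\Pi_j$. On compact sets of values of $\xi$, the ratio of the densities of $P_j$ and $P_1$ converges uniformly to $e^{\xi_j-\xi_1}$. Thus $\der\Pi_j=e^{\xi_j-\xi_1}\der\Pi_1$, and in particular $\int e^{\xi_j-\xi_1}\der\Pi_1=1$. The function $\varrho_x(w)=\max_i(w_i/x_i)/\sum_iw_i$ is bounded and continuous on $[0,\infty)^d\setminus\{0\}$, so
\[
V_n(x)=\sum_j\int\varrho_x\{\varphi_{\nu_n}(1+\xi/\nu_n)\}\,\der P_j
\longrightarrow\sum_j\int\varrho_x(e^\xi)\,\der\Pi_j=\int\max_i\frac{e^{\xi_i-\xi_1}}{x_i}\,\der\Pi_1 .
\]
The vector $(\xi_i-\xi_1)_{i\in I}$ is log-concave under $\Pi_1$, so the law of $Z$ belongs to $\cC_\infty$.

\paragraph{Part 2: necessity.}
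The extremal coefficient of $Z$ is continuous on $\spa\times\spa$ and equals $1$ on the diagonal. It is therefore below $2$ for all sufficiently close pairs of sites. Since $\spa$ is connected, any two sites are joined by a finite chain of such pairs. So every finite set of sites lies in a larger one on which $Z$ is connected. Apply part 1 to the larger set, and take a subvector.

\paragraph{Part 2: sufficiency.}
Write $Z=\max_i\zeta_iW_i$, where $\{\zeta_i\}$ is Poisson with intensity $\zeta^{-2}$ and the $W_i$ are independent copies of a continuous non-negative field $W$ with $\E\sup_sW(s)<\infty$ (Gin\'e, Hahn and Vatan, 1990). Fix $\rho>0$. Choose sites $s_1,\ldots,s_d$ and a continuous partition of unity $w_1,\ldots,w_d$ on $\spa$ such that $w_j(s)=0$ when $|s-s_j|>\rho$. Let $J(s)=\{j:w_j(s)>0\}$.

Since (c) implies (a), there are unified skew-normal vectors $Y^{(n)}$, scaled so that $\E\varphi_{\nu_n}(Y_j^{(n)})=1$, whose max-stable laws converge to that of $(Z(s_j))_{j\in I}$. Then $Y^{(n)}(s)=\sum_jw_j(s)Y_j^{(n)}$ is a unified skew-normal field. With independent copies $Y^{(n,i)}$ and a Poisson process $\{\zeta_i'\}$ distributed as $\{\zeta_i\}$, put
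\[
Z_n(s)=\max_i\zeta'_i\varphi_{\nu_n}\{Y^{(n,i)}(s)\},\qquad
A_{n,J}=\max_i\min_{j\in J}\zeta'_i\varphi_{\nu_n}(Y_j^{(n,i)}),\qquad
A_J=\max_i\min_{j\in J}\zeta_iW_i(s_j).
\]
A convex combination lies between its smallest and largest terms, so
\begin{equation}\label{eq:sandwich}
A_{n,J(s)}\le Z_n(s)\le\max_{j\in J(s)}A_{n,\{j\}},\qquad s\in\spa.
\end{equation}
Convergence of max-stable laws with unit Fr\'echet margins implies weak convergence of their angular measures $H_n$ on the simplex. The vector $(A_{n,J})_J$ has exponent function $\int\max_J(\min_{j\in J}v_j/x_J)H_n(\der v)$, so it converges in law to $(A_J)_J$. We can therefore choose $n=n(\rho)\ge1/\rho$ and a coupling under which $\max_J|A_{n,J}-A_J|\le\rho$ with probability at least $1-\rho$.

Both $A_{J(s)}$ and $\max_{j\in J(s)}A_{\{j\}}$ differ from $Z(s)$ by at most
\[
\max_i\zeta_i\sup_{|t-t'|\le\rho}|W_i(t)-W_i(t')|.
\]
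This is a Fr\'echet variable whose scale tends to $0$ with $\rho$, by dominated convergence. By \eqref{eq:sandwich}, $\sup_s|Z_{n(\rho)}(s)-Z(s)|\to0$ in probability as $\rho\to0$.

Finally, $Z_n(s)$ is Fr\'echet with scale $m_n(s)=\E\varphi_{\nu_n}\{Y^{(n)}(s)\}$, while $Z(s)$ has scale $1$. So $m_{n(\rho)}\to1$ uniformly. Hence $Z_{n(\rho)}/m_{n(\rho)}$, which has the form $U_n^{\nu_n}$, converges weakly to $Z$ in $C(\spa)$. \qed

\subsection{Proof of Theorem \ref{teo:rate}}\label{ap:rate}

The upper bounds follow from Proposition \ref{pro:poly}, since its vector $Y'$ belongs to $\cS_{q,0}$; for $q<q_0$ we enlarge $C$. The lower bounds compare a covering number with a packing number. The packing uses small bumps, as in Bronshtein (1976). Let $B=[1,2]^d$, and let constants depend only on $d$, $\nu$ and $r$.

\begin{lem}\label{lem:cover}
Let $q\ge2$ and $0<\delta<1/2$, and let $(\cF,q_*)$ be $(\cS_q,q^2)$ or $(\cS_{q,r},q)$. The vectors $Y\in\cF$ with $\max_jm_j\le d+1$ can be divided into at most $(q/\delta)^{Cq_*}$ groups, in such a way that $\sup_B|V_Y-V_{Y'}|\le\delta$ whenever $Y$ and $Y'$ are in the same group.
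\end{lem}

\begin{proof}
For $x\in B$ let $\beta_x(y)=\max_i(y_i^+/x_i)^\nu/\sum_i(y_i^+)^\nu\in[0,1]$. Then
\[
V_Y(x)=\sum_{j:\,m_j>0}m_jF_j(x),\qquad F_j(x)=\frac{\E\{Y_j^\nu\beta_x(Y)\mid Y_j>0\}}{\E(Y_j^\nu\mid Y_j>0)} .
\]
It suffices to treat one term with error $C\delta$, since we can then intersect $d$ partitions and rescale $\delta$. The vectors with $m_j\le\delta$ form one group. For the others, we round $m_j$ to precision $\delta$, and it remains to control $F_j$.

\emph{Step 1: a normalised representation.} The vector $(Y\mid Y_j>0)$ is an affine image of a log-concave vector $\xi\in\R^n$ with mean zero and identity covariance, whose density $f$ has the following form. Below, $Q$ is a convex quadratic polynomial.
\begin{itemize}
\item For $\cS_q$, we have $n\le d+q$ and $f=e^{-Q}\ind_P$, where $P$ is an intersection of at most $q+1$ half-spaces. To see this, standardise the conditional law of $(X,X_0)$ on its affine hull.
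\item For $\cS_{q,r}$, we have $n\le d+r$ and $f=e^{-Q}\prod_lf_l$, with at most $q+1$ terms. Each $f_l$ is the indicator of a half-space or has the form $\Phi(a^\top z+b)$. To see this, standardise the conditional law of $X$ and the $r$ factors, after integrating out the independent noise.
\end{itemize}

\emph{Step 2: grouping the laws of $\xi$.} Let $0<\varepsilon<1/2$. We divide these laws into at most $(q/\varepsilon)^{Cq_*}$ groups, such that two members of a group have the same $n$ and admit a coupling with $\Pr(|\xi-\xi'|>\varepsilon)\le\varepsilon$.

Consider $\cS_q$. By \eqref{eq:LV}, the half-spaces can be written as $\{a_l^\top z<1\}$ with $|a_l|\le10$, and the coefficients of $Q$ are bounded by $Cn^2$. Group the laws by rounding these $O(q^2)$ numbers to precision $\eta$. Put $R=(2n/\varepsilon)^{1/2}$, so that $\Pr(|\xi|>R)\le\varepsilon/2$, and let $t=1/(1+\eta\sqrt nR)$. Let $f$ and $f'$ be in the same group. If $z\in P$ and $|z|\le R$, then $tz\in P'$, and comparing the two quadratics gives
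\[
t^nf'(tz)\ge\exp\{-\eta(nR)^C\}f(z).
\]
The left side is the density of $\xi'/t$. Take $\eta=(\varepsilon/q)^{C'}$ with $C'$ large. Then $(1-t)R\le\varepsilon$, and we can arrange that $\xi'=t\xi$ and $|\xi|\le R$ with probability at least $1-\varepsilon$.

Consider $\cS_{q,r}$, where $n$ is bounded. Divide $e^{-Q}$ and each $f_l$ by the exponential of the tangent plane of its logarithm at $0$. This gives
\[
f(z)=\exp(b_0+b^\top z)\prod_l\bar f_l(z),\qquad0\le\bar f_l\le1,
\]
with at most $q+2$ terms. Here $b_0+b^\top z$ is the tangent plane of $\log f$ at $0$, so $|b_0|+|b|\le C$ by \eqref{eq:LV} and concavity.

The possible functions $\bar f_l$ form a fixed family with finitely many real parameters. It is definable in the real field with $\exp$ and $\Phi$ adjoined, which is o-minimal (Speissegger, 1999). Such a family is a VC-subgraph class (Laskowski, 1992). For $\eta<1/2$ it is therefore covered by $\eta^{-C}$ balls of radius $\eta$ in $L^1$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7).

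We use the uniform measure on $\{|z|\le R\}$, where $R=C\log(1/\varepsilon)$ is chosen from \eqref{eq:lc} so that $\Pr(|\xi|>R)\le\varepsilon/2$. Group the laws by the balls that contain the $\bar f_l$, and by rounding $(b_0,b)$ to precision $\eta$. Within a group, $\int_{|z|\le R}|f-f'|\le q\eta e^{CR}$. With $\eta=(\varepsilon/q)^{C'}$, the total variation distance is at most $\varepsilon$, and there are at most $\eta^{-Cq}$ groups.

\emph{Step 3: grouping the affine maps.} In this step, all probabilities and norms are conditional on $Y_j>0$. Since $F_j$ and the ratios $m_i/m_j$ are unchanged when $Y$ is multiplied by a positive constant, we may assume that $\|Y_j\|=1$. By \eqref{eq:lc}, $\E Y_j^\nu\ge c$ and $\E Y_j^{2\nu}\le C$. By the Cauchy--Schwarz inequality, an event of probability $O(\delta^2)$ then contributes $O(\delta)$ to the numerator and denominator of $F_j$.

We also have $\E(Y_i^+)^\nu\le(m_i/m_j)\E Y_j^\nu\le C/\delta$. If $\|Y_i\|>A$, then \eqref{eq:lc} and Markov's inequality give
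\[
\Pr(Y_i>0)\le\Pr(|Y_i|\le\sqrt A)+\Pr(Y_i>\sqrt A)\le CA^{-1/2}+C\delta^{-1}A^{-\nu/2}.
\]
This is at most $\delta^2$ for $A=\delta^{-C'}$ with $C'$ large. So we may replace every such $Y_i$ by $0$. Each remaining $Y_i$ is an affine function of $\xi$ whose coefficient vector has Euclidean norm $\|Y_i\|\le A$. Refine the groups of Step 2 by rounding these $d(n+1)$ coefficients to precision $\varepsilon\le\delta^2$.

Couple two members of a group as in Step 2. Outside an event of probability $O(\delta^2)$, we have $Y_j,Y_j'\ge\delta^2$ and $|\xi|,|\xi'|\le\sqrt n/\delta$, and therefore
\[
|Y|,\,|Y'|\le(q/\delta)^C,\qquad|Y-Y'|\le\varepsilon(q/\delta)^C .
\]
On this region, $y_j^\nu$ and $y_j^\nu\beta_x(y)$ are H\"older continuous of order $\min(\nu,1)$ with constant $(q/\delta)^C$, uniformly in $x\in B$. Taking $\varepsilon$ to be a large enough power of $\delta/q$ gives $\sup_B|F_j-F_j'|\le C\delta$. The number of groups is at most $(q/\delta)^{Cq_*}$.
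\end{proof}

\paragraph{A packing.}
Let $V_0$ be the exponent function of the extremal-$t$ law with identity correlation matrix. It is smooth on $(0,\infty)^d$, and the corresponding $\Lambda_Y$ has density $\lambda_0(y)=c_0|y|^{-\nu-d}$.

Fix a smooth function $b\not\equiv0$ with compact support in $(0,1)^{d-1}$. Let $N$ be a large integer, $h=1/(5N)$ and $t(x)=\{\log(x_j/x_1)\}_{j\ge2}$. For a binary array $\sigma=(\sigma_a)$ indexed by $a\in\{0,\ldots,N-1\}^{d-1}$, put
\[
D_\sigma(x)=\epsilon\,h^{d+2}x_1^{-\nu}\sum_a\sigma_a\,b\{t(x)/h-a\},\qquad\lambda_\sigma=\lambda_0-\partial_1\cdots\partial_dD_\sigma .
\]
The function $D_\sigma$ vanishes outside the cone $\{x>0:t(x)\in[0,1/5]^{d-1}\}$, and we extend it by zero. On compact subsets of $\R^d\setminus\{0\}$, its derivatives of order $l$ are $O(\epsilon h^{d+2-l})$, uniformly in $\sigma$.

It follows that, for small $\epsilon$, the function $g_\sigma=\lambda_\sigma^{-1/(\nu+d)}$ is positively homogeneous and within $O(\epsilon)$ of a fixed multiple of $|y|$ in $C^2$ near the unit sphere. Its Hessian at $y$ annihilates $y$, and the Hessian of $|y|$ is positive definite on $y^\perp$. So we can fix $\epsilon>0$, independently of $N$ and $\sigma$, such that $g_\sigma$ is convex. By Proposition \ref{pro:ball}, $\lambda_\sigma$ is the density of $\Lambda_{Y_\sigma}$ for a log-concave $Y_\sigma$.

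For non-empty $J\subseteq I$, the integral of $\partial_1\cdots\partial_dD_\sigma$ over $\prod_{j\in J}(x_j,\infty)\times\prod_{j\notin J}(0,x_j]$ equals $(-1)^{|J|}D_\sigma(x)$. These signs sum to $-1$, so $V_{Y_\sigma}=V_0+D_\sigma$. In particular, $Y_\sigma$ has $m_1=\cdots=m_d=1$.

On $B$, the density of $G_\sigma=G_{Y_\sigma}$ has a gradient bounded uniformly in $h$ and $\sigma$. It equals
\[
\partial_1\cdots\partial_d\,e^{-V_0(x)}-\frac{\epsilon h^2e^{-V_0(x)}}{x_1^\nu\prod_jx_j}\sum_a\sigma_a\,\tilde b\{t(x)/h-a\}+O(h^3),
\]
where $\tilde b=-(\partial_1+\cdots+\partial_{d-1})\partial_1\cdots\partial_{d-1}b$. Taking Fourier transforms shows that $\tilde b\not\equiv0$.

By the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{N^{d-1}/8}$ arrays, any two of which differ in at least $N^{d-1}/8$ places. The set $B$ contains $\{1\le x_1\le3/2,\ t(x)\in[0,1/5]^{d-1}\}$. So for large $N$, the densities for two such arrays are at distance at least $ch^2$ in $L^1(B)$. Divide $B$ into $h^{-3d}$ cubes $A$ of side $h^3$. The densities vary by $O(h^3)$ on each cube, so for some $c_1>0$ and all large $N$
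\begin{equation}\label{eq:sep}
\sum_A|G_\sigma(A)-G_{\sigma'}(A)|\ge c_1h^2 .
\end{equation}

\paragraph{Conclusion.}
Suppose that $\cE(\cF)<c_1h^2/8$. For each selected $\sigma$, choose $Y'_\sigma\in\cF$ whose law $G_{Y'_\sigma}$ is within $c_1h^2/8$ of $G_\sigma$ in total variation. These laws satisfy \eqref{eq:sep} with $c_1/2$ in place of $c_1$. The probability of a cube is a signed sum of $2^d$ values of the distribution function. Hence their distribution functions, and so their exponent functions, are pairwise at least $2^{-d-1}c_1h^{3d+2}$ apart in the supremum norm on $B$.

Moreover, $G_\sigma(1,\ldots,1)\ge e^{-d}$, so $Y'_\sigma$ has $\max_jm_j\le V_{Y'_\sigma}(1,\ldots,1)\le d+1$ when $N$ is large. Lemma \ref{lem:cover} now gives
\[
N^{d-1}\le Cq_*\log(qN).
\]
This is false for $N=\lceil C'(q_*\log q)^{1/(d-1)}\rceil$ with $C'$ large. For this $N$ we therefore have $\cE(\cF)\ge c_1h^2/8$, which proves both lower bounds.

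For the last assertion, suppose that every $G_\sigma$ is a weak limit of laws generated by $\cS_q$. Distribution functions converge uniformly to a continuous limit. So we could again choose $Y'_\sigma\in\cS_q$ satisfying \eqref{eq:sep} with $c_1/2$ and $\max_jm_j\le d+1$, and reach the same contradiction. \qed

\subsection{Proof of Proposition \ref{pro:far}}\label{ap:far}

For part 1, take $X$ to have unit variance. The variables $X(s+h)$ are bounded in $L^2$, and their covariance with each fixed $X(t)$ tends to zero as $|h|\to\infty$. They therefore converge weakly to zero in the closed linear span of the field, and hence in $L^2$. In particular, $\Cov\{X(s+h),X_0\}\to0$.

So $(X(s),X_0,X(s+h))$ converges in law to $(X(s),X_0,N)$, with $N$ independent of $(X(s),X_0)$. Since $\{X_0>0\}$ is a continuity set, $(Y(s),Y(s+h))$ converges in law to $(Y(s),N)$. The absolute moments of $Y$ are at most $1/p$ times Gaussian moments, which gives uniform integrability. Thus $m(s+h)\to\E(N^+)^\nu=c_\nu$, and $\theta_s(h)$ has the stated limit. This limit equals
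\[
2-\E\min\{Y^+(s)^\nu/m(s),\ (N^+)^\nu/c_\nu\},
\]
which is less than $2$ because $\Pr\{Y(s)>0,\,N>0\}>0$.

For part 2, stationarity follows from the translation invariance of the intensity in $u$. Each Poisson point affects only sites within distance $1$ of $u_i$, which gives the independence.

Let $\spa=\{|s|\le b\}$, so that only points with $|u|\le b+1$ matter. The substitution $v=a-|u|^2$ preserves Lebesgue measure, and
\[
a-|s-u|^2=v+2u^\top s-|s|^2
\]
is affine in $(v,u)$. Adding points with $a\le0$ does not change $U^*$. On $\spa$, the process $U^*$ therefore has the form \eqref{eq:U} with $Y(s)=v+2u^\top s-|s|^2$, where $(v,u)$ is uniform on the convex body
\[
\{(v,u):|u|\le b+1,\ -(b+1)^2\le v\le1-|u|^2\}.
\]
This field is bounded and continuous, and its finite-dimensional laws are log-concave. Hence $(U^*)^\nu$ has continuous paths and finite-dimensional laws in $\cC_\nu$, and part 2 of Theorem \ref{teo:lim} applies. \qed

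\end{document}
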